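# ROUNDING IN THE INTERSECTION OF THREE OR MORE POLYMATROIDS, WITH APPLICATIONS TO HOMOMORPHIC IMAGES AND SUMS

Claude

*Autonomous unpublished manuscript*

The intersection of two integral polymatroids is an integral polyhedron; the intersection of three need not be. We prove a rounding theorem in which each polymatroid beyond the second costs at most one unit in each layer of a chain of its tight sets. It follows that an integer point of a homomorphic image of the intersection of two integral polymatroids, or of a sum of such intersections, comes from integer points once its positive components are lowered by one. This loss does not depend on the number of classes or summands and is best possible. In particular, the fair representation conjecture for two matroids holds when the fair shares are rounded down. A version for integral submodular flow polyhedra allows one exceptional edge in each class. The proof uses a fixed point theorem and gives no polynomial algorithm.

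**Contents**

I. Preliminaries: 1. Introduction. 2. Notation, preliminaries.

II. The rounding theorem: 1. Scattered sets. 2. Weight splitting along a curve. 3. Proof of the theorem.

III. Constructions, applications, examples: 1. Homomorphic images and sums. 2. Multiples of polymatroids. 3. Submodular flows. 4. Applications. 5. Examples.

## Chapter I. PRELIMINARIES

### 1. Introduction

Two integrality theorems underlie most uses of polymatroids. The first, due to Edmonds (1970), says that the intersection of two integral polymatroids has integer vertices. Edmonds and Giles (1977) carried it over to submodular flows. The second, which generalizes matroid partition, says that an integer point in a sum of integral polymatroids is a sum of integer points of the summands (Giles (1975)). Frank and Tardos (1988) derived the second theorem from a property of *homomorphic images*: if the components of the points of an integral g-polymatroid are added up within the classes of a partition, every integer vector so obtained comes from an integer point.

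The two theorems cannot be combined. Frank and Tardos showed that a homomorphic image of a submodular flow polyhedron need not be such a polyhedron, and they asked for linear descriptions of images and of sums. Integrality is lost as well, since prescribed class sums amount to a third polymatroid. Even the problem of partitioning a set into common bases of two matroids is intractable (Bérczi and Schwarcz (2021)).

The purpose of this paper is to show that the loss of integrality is nevertheless very small. Let $P$ be the intersection of two integral polymatroids on $S$. We prove the following.

**(A)** For every $x\in P$ and every partition $\{S_1,\dots,S_k\}$ of $S$ there is an integer $z\in P$ with $z(S_i)\ge\lfloor x(S_i)\rfloor-1$ for all $i$.

**(B)** If an integer vector belongs to a sum of any number of such intersections, then lowering its positive components by one gives a sum of integer points of the summands.

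**(C)** Let $P'$ be a third integral polymatroid and $t\ge2$ an integer. If $P$ contains a base of $tP'$, then $P$ contains an integer base of $(t-1)P'$.

All three follow from one theorem on an arbitrary number of submodular functions, Theorem II.1.1. For two functions it reduces to Edmonds' integrality theorem.

The closest earlier results are topological. Aharoni and Berger (2006) proved a Hall-type theorem for a matroid and a simplicial complex, and they bounded the connectivity of the complex of common independent sets of two matroids. For matroids their results give the case $t=2$ of (C), and they give (A) with $\lfloor x(S_i)/2\rfloor$ on the right-hand side. Aharoni, Berger, Kotlar and Ziv (2017) considered two matroids whose ground set splits into $q$ independent sets in each. They conjectured that, up to rounding, some common independent set contains $|S_i|/q-1$ elements of every class, and they proved a result of this kind for two classes. Statement (A) gives $\lfloor|S_i|/q\rfloor-1$ for any number of classes, and the integer part cannot be dropped. For matchings of a path the bound $|S_i|/2-1$ holds without rounding (Aharoni et al. (2017), Alishahi and Meunier (2017)).

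Linear programming methods give algorithms, with guarantees of other kinds. Chekuri, Vondrák and Zenklusen (2011) handle a fixed number of linear constraints on a matroid intersection with a small relative error. Linhares, Olver, Swamy and Zenklusen (2020) round in the intersection of several matroids with multiplicative losses or violations.

Our proof borrows three ideas. Weight splitting is familiar from weighted matroid intersection (Frank (1981)). Comparing the number of fractional components with the number of tight constraints is standard in rounding, as in Shmoys and Tardos (1993). Alishahi and Meunier (2017) obtain exactly one exceptional element in each class by forcing at least one in each and bounding their total number. The new device is to let the polymatroids choose *different* points, tied together componentwise by a curve along which essentially one coordinate moves at a time. The count then becomes exact and forces all the points to be nearly integral.

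As for the question of linear descriptions, an elementary construction shows that every integral polytope is a homomorphic image of a flow polytope. Thus the facets of images and sums of submodular flow polyhedra obey no restriction at all.

Chapter II contains the rounding theorem. Chapter III derives (A), (B), (C) and a version for submodular flows, and ends with applications and examples.

### 2. Notation, preliminaries

Throughout, $S$ is a set of $n\ge1$ elements. For $x\in\mathbb R^S$ and $X\subseteq S$ put $x(X)=\sum_{e\in X}x(e)$. The characteristic vector of $X$ is $\chi_X$, and $wx$ is the scalar product of $w$ and $x$. Inequalities between vectors and the roundings $\lfloor x\rfloor$, $\lceil x\rceil$ are meant componentwise. Convex combinations have positive coefficients.

A *submodular function* is a function $b:2^S\to\mathbb Z\cup\{\infty\}$ with $b(\emptyset)=0$ and
$$b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y)\qquad(X,Y\subseteq S).$$
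Note that integrality is part of this definition. We write
$$S(b)=\{x\in\mathbb R^S: x(X)\le b(X)\text{ for all }X\subseteq S\},$$
and use the same notation for positive real multiples of $b$. If $b$ is finite and monotone, it is a *polymatroid function*. Then $P(b)=\{x\in S(b):x\ge0\}$ is a *polymatroid*, and $B(b)=\{x\in S(b):x(S)=b(S)\}$ is its set of *bases*. Bases are non-negative. A *polymatroid intersection* is the intersection of two polymatroids.

A set $X$ is *tight* for $x\in S(b)$ if $x(X)=b(X)$. The *layers* of a chain $\emptyset=T_0\subset T_1\subset\dots\subset T_r$ are the sets $T_i-T_{i-1}$. We do not require $T_r=S$. The following fact is well known.

**Proposition 2.1.** *Let $b$ be a positive multiple of a submodular function and let $x\in S(b)$. Fix a maximal chain of tight sets. Then every tight set is a union of layers.*

**Proof.** By submodularity, tight sets are closed under union and intersection. Let $X$ be tight. Maximality gives $X\cup T_r=T_r$. It also shows that $(X\cap T_i)\cup T_{i-1}$ is either $T_{i-1}$ or $T_i$. □

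We need two further results.

**Sum Theorem 2.2** (Giles (1975); Frank and Tardos (1988), III.1.19). *If $b$ is a polymatroid function and $t$ a positive integer, every integer vector in $B(tb)$ is a sum of $t$ integer vectors in $B(b)$.*

**Theorem 2.3** (Kakutani (1941)). *Let $K\subseteq\mathbb R^d$ be non-empty, compact and convex. Suppose that $\Phi$ assigns a non-empty convex subset of $K$ to every point of $K$ and has a closed graph. Then $u\in\Phi(u)$ for some $u\in K$.*

## Chapter II. THE ROUNDING THEOREM

### 1. Scattered sets

Let $z\in S(b)$. Call $W\subseteq S$ *$(b,z)$-scattered* if there is a chain of sets tight for $z$ such that every element of $W$ belongs to a layer and no two belong to the same layer. The empty set is always scattered.

For example, suppose that $b$ is finite only on unions of certain disjoint classes. Then a scattered set has at most one element in each class and none elsewhere.

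**Rounding Theorem 1.1.** *Let $b_1,\dots,b_m$ $(m\ge2)$ be submodular functions and let $x\in S(b_1)\cap\dots\cap S(b_m)$. Then $x$ is a convex combination of integer vectors $z$, each of which admits integer vectors*
$$\lceil x\rceil\ \ge\ z=z_1=z_2\ \ge\ z_3\ \ge\ \dots\ \ge\ z_m\ \ge\ \lfloor x\rfloor \tag{1.1}$$
*such that*

(a) *$z_j\in S(b_j)$ for $1\le j\le m$;*

(b) *for $1<j<m$, the difference $z_j-z_{j+1}$ is the characteristic vector of a $(b_j,z_j)$-scattered set.*

Observe that $z_m$ lies in all the polyhedra $S(b_j)$. The bounds on the loss $z-z_m$ involve only the intermediate functions $b_2,\dots,b_{m-1}$.

### 2. Weight splitting along a curve

A non-empty polytope $P\subseteq[0,1]^S$ is *down-closed* if $0\le u'\le u\in P$ implies $u'\in P$. If $u$ maximizes a linear function $a$ over such a polytope, then
$$a(e)<0\quad\text{implies}\quad u(e)=0. \tag{2.1}$$
Functions of one variable are applied to vectors componentwise.

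**Proposition 2.1.** *Let $P_1,\dots,P_m\subseteq[0,1]^S$ be down-closed polytopes, let $\gamma_1,\dots,\gamma_m:[0,m]\to[0,1]$ be continuous increasing bijections, and let $w\in\mathbb R^S$. There are a vector $\tau\in[0,m]^S$ and a splitting $w=w_1+\dots+w_m$ such that, for every $j$, the vector $\gamma_j(\tau)$ belongs to $P_j$ and maximizes $w_j$ over $P_j$.*

**Proof.** Put $M=\|w\|_\infty+m$ and $D=[-1,M]^S$. Let $K=P_1\times\dots\times P_m\times D^{m-1}$. For a point $(x_1,\dots,x_m,w_2,\dots,w_m)$ of $K$ define
$$w_1=w-w_2-\dots-w_m,\qquad \tau=\gamma_1^{-1}(x_1).$$
Let $\Phi$ assign to this point all tuples $(x_1',\dots,x_m',w_2',\dots,w_m')$ in which

- $x_j'$ maximizes $w_j$ over $P_j$, for $1\le j\le m$;
- $w_j'$ maximizes the scalar product with $\gamma_j(\tau)-x_j$ over $D$, for $2\le j\le m$.

These are linear programs over fixed polytopes whose objectives depend continuously on the point. So $\Phi$ has non-empty convex values and a closed graph. Take a fixed point.

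We have $x_1=\gamma_1(\tau)$, and it remains to prove $x_j=\gamma_j(\tau)$ for $j\ge2$. Suppose that $x_j(e)>\gamma_j(\tau(e))$. Then $w_j(e)=-1$, so $x_j(e)=0$ by (2.1), a contradiction. Suppose that $x_j(e)<\gamma_j(\tau(e))$. Then $w_j(e)=M$, and hence
$$w_1(e)\le w(e)-M+(m-2)<0.$$
By (2.1), $x_1(e)=0$. Therefore $\tau(e)=0$ and $\gamma_j(\tau(e))=0$, again a contradiction. □

### 3. Proof of the theorem

Subtract $\lfloor x\rfloor$ from $x$, and subtract the corresponding modular function from every $b_j$. This preserves submodularity and tightness. So we may suppose that $0\le x(e)<1$ for all $e$. In particular, $b_j\ge0$ for all $j$.

Let $\mathcal A$ be the set of 0–1 vectors $z$ admitting 0–1 vectors $z=z_1=z_2\ge\dots\ge z_m$ that satisfy (a) and (b). It contains the zero vector. It suffices to show that $x$ is a convex combination of members of $\mathcal A$. Indeed, the vectors in such a combination vanish wherever $x$ does, so they are at most $\lceil x\rceil$.

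Suppose that $x$ is not in the convex hull of $\mathcal A$. Then some $w\in\mathbb R^S$ satisfies $wx>wz$ for all $z\in\mathcal A$. After a small perturbation we may assume that
$$\text{the components of }w\text{ are linearly independent over }\mathbb Q. \tag{3.1}$$
Let $\beta\ge1$ be an upper bound on all finite values of $b_1,\dots,b_m$. Choose $\eta>0$ so small that
$$(2n+1)\beta\eta<1 \tag{3.2}$$
and
$$(1-\eta)\,wx>wz+2\beta\eta\|w\|_1\qquad\text{for all }z\in\mathcal A. \tag{3.3}$$
Put $\varepsilon=\eta/(2n)$. Thus $n\varepsilon<\eta$ and $\beta\eta<1/3$.

Define
$$P_j=\begin{cases}S(b_j)\cap[0,1]^S&\text{if }j=1\text{ or }j=m,\\ S((1-\eta)b_j)\cap[0,1]^S&\text{if }1<j<m.\end{cases}$$
These polytopes are down-closed, and each contains $(1-\eta)x$. For $0\le s\le m$ let
$$\gamma_j(s)=(1-\varepsilon)\min\{1,\max\{0,s-j+1\}\}+\varepsilon s/m .$$
Each $\gamma_j$ is a continuous increasing bijection onto $[0,1]$. Moreover $\gamma_1\ge\gamma_2\ge\dots\ge\gamma_m$, and
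$$\gamma_j(s)\le\varepsilon\ \text{ if } s\le j-1,\qquad \gamma_j(s)\ge1-\varepsilon\ \text{ if } s\ge j. \tag{3.4}$$

Take $\tau$ and $w_1,\dots,w_m$ from Proposition 2.1, and put $x_j=\gamma_j(\tau)$. All the vectors $x_j$ have the same set of fractional components, namely $F=\{e:0<\tau(e)<m\}$. Partition it into the sets
$$F_j=\{e\in F: j-1<\tau(e)\le j\}\qquad(1\le j\le m).$$

For each $j$ fix a maximal chain of sets tight for $x_j$. Here tightness refers to $b_j$ if $j\in\{1,m\}$, and to $(1-\eta)b_j$ otherwise. A non-empty intersection of $F$ with a layer of this chain will be called a *$j$-cell*. Let $n_j$ be the number of $j$-cells.

**Claim 1.** $|F|\le n_1+\dots+n_m$.

**Proof.** Otherwise there is a non-zero rational vector $d$, vanishing outside $F$, such that $d(C)=0$ for every $j$ and every $j$-cell $C$. By Proposition I.2.1, $d(X)=0$ for every set $X$ tight for $x_j$. Thus $x_j\pm\alpha d\in P_j$ for small $\alpha>0$. The optimality of $x_j$ gives $w_jd=0$. Summing over $j$ we get $wd=0$, contrary to (3.1). □

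**Claim 2.** *Every $j$-cell meets $F_j$. If it meets $F_j$ in a single element $e$, then*
$$x_j(e)\le2\beta\eta\ \text{ if } j=1,\qquad x_j(e)\ge1-2\beta\eta\ \text{ if } j>1.$$

**Proof.** Let $C=F\cap(T-T')$, where $T'\subset T$ are consecutive members of the $j$th chain. The components of $x_j$ on $(T-T')-C$ are integers.

*Case 1: $j=1$.* Here $x_1(C)$ is an integer, so $\sum_{e\in C}(1-x_1(e))$ is a positive integer. By (3.4), the elements of $C-F_1$ contribute at most $n\varepsilon<1$ to this sum. Hence $C$ meets $F_1$. If it does so only in $e$, then $1-x_1(e)\ge1-n\varepsilon$.

*Case 2: $j=m$.* Here $x_m(C)$ is a positive integer, to which the elements of $C-F_m$ contribute at most $n\varepsilon$. Hence $C$ meets $F_m$. If it does so only in $e$, then $x_m(e)\ge1-n\varepsilon$.

*Case 3: $1<j<m$.* We have $x_j(T-T')=(1-\eta)h$ for the integer $h=b_j(T)-b_j(T')$. Since $C\ne\emptyset$, this sum is positive, and so $1\le h\le\beta$. Thus
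$$x_j(C)\equiv-\eta h\pmod 1,\qquad \eta\le\eta h<1/3 .$$
By (3.4), $x_j(C-F_j)$ is within $n\varepsilon<\eta$ of an integer. Hence $C$ meets $F_j$. If it does so only in $e$, then $x_j(e)=N-\theta$, where $N$ is an integer and $|\theta-\eta h|<\eta$. Consequently $0<\theta<2\beta\eta<1$. Since $0<x_j(e)<1$, we must have $N=1$. □

For fixed $j$ the $j$-cells are disjoint, so Claim 2 gives $|F_j|\ge n_j$. By Claim 1, equality holds for every $j$. In other words,
$$\text{each element of }F_j\text{ lies in a }j\text{-cell, and each }j\text{-cell contains exactly one of them.} \tag{3.5}$$

For $2\le j\le m$ let $z_j$ be the characteristic vector of $\{e:\tau(e)>j-1\}$, and put $z_1=z_2$. Then
$$\|x_j-z_j\|_\infty\le2\beta\eta\qquad(1\le j\le m). \tag{3.6}$$
Outside $F_j$ this follows from (3.4). On $F_j$ it follows from (3.5) and Claim 2.

**Claim 3.** $z_1\in\mathcal A$.

**Proof.** Clearly $z_1=z_2\ge\dots\ge z_m$. If $b_j(X)$ is finite, (3.6) and (3.2) give
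$$z_j(X)\le x_j(X)+2n\beta\eta<b_j(X)+1 .$$
As $z_j(X)$ and $b_j(X)$ are integers, (a) follows.

Let $1<j<m$, and let $T$ belong to the $j$th chain. Then
$$z_j(T)\ge(1-\eta)b_j(T)-2n\beta\eta>b_j(T)-1,$$
so $z_j(T)=b_j(T)$. Thus the chain consists of sets tight for $z_j$ with respect to $b_j$. Since $z_j-z_{j+1}=\chi_{F_j}$, property (b) follows from (3.5). □

Finally we compare weights. If $\tau(e)=0$, then $x_j(e)=x_1(e)=0$. If $\tau(e)>0$, then $0<x_j(e)\le x_1(e)$, and $w_j(e)\ge0$ by (2.1). Hence $w_jx_j\le w_jx_1$ for every $j$. Using $(1-\eta)x\in P_j$ and (3.6), we obtain
$$(1-\eta)\,wx\ \le\ \sum_j w_jx_j\ \le\ \sum_jw_jx_1\ =\ wx_1\ \le\ wz_1+2\beta\eta\|w\|_1 .$$
In view of Claim 3 this contradicts (3.3). The theorem is proved. □

## Chapter III. CONSTRUCTIONS, APPLICATIONS, EXAMPLES

### 1. Homomorphic images and sums

Let $S_1,\dots,S_k$ be disjoint non-empty subsets of $S$, called *classes*. A *partial transversal* is a subset of their union with at most one element in each class. If the classes partition $S$, the *homomorphic image* of $x$ is $\varphi(x)=(x(S_1),\dots,x(S_k))$.

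**Proposition 1.1.** *Let $b$ and $b'$ be submodular functions, and let $x\in S(b)\cap S(b')$ have integer class sums $x(S_i)$. Then $x$ is a convex combination of integer vectors $z$ such that*

(i) *$z\in S(b)$, $z\le\lceil x\rceil$, and $z(S_i)=x(S_i)$ for all $i$;*

(ii) *for some partial transversal $W$ we have $z-\chi_W\in S(b')$ and $z-\chi_W\ge\lfloor x\rfloor$.*

**Proof.** Put $c(X)=x(X)$ if $X$ is a (possibly empty) union of classes, and $c(X)=\infty$ otherwise. Then $c$ is submodular and $x\in S(c)$. Apply Theorem II.1.1 to $b,c,b'$ in this order. Every vector $z$ of the resulting combination has $z(S_i)\le x(S_i)$, so equality must hold for each of them. Every $(c,z)$-scattered set is a partial transversal. □

**Theorem 1.2.** *Let $P$ be a polymatroid intersection, let $x\in P$, and let $S_0=S-(S_1\cup\dots\cup S_k)$. There is an integer vector $z\in P$ with*
$$z(S_0)\ge x(S_0),\qquad z(S_i)\ge\lfloor x(S_i)\rfloor-1\quad(1\le i\le k).$$

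**Proof.** By lowering $x$ within the classes we may suppose that each class sum equals its former integer part. Apply Proposition 1.1 to the two functions defining $P$. Some vector $z'$ of the combination has $z'(S_0)\ge x(S_0)$. With its partial transversal $W$, the vector $z=z'-\chi_W$ is non-negative and has the required properties. □

This proves (A), and shows that any one class can be exempted from the loss. For an integer vector $y\ge0$ let $y^-$ arise by lowering each positive component by one.

**Corollary 1.3 (Homomorphic image).** *Let $P$ be a polymatroid intersection. If $y\in\varphi(P)$ is an integer vector, then $y^-=\varphi(z)$ for an integer vector $z\in P$.*

**Proof.** Apply Theorem 1.2, and lower the resulting vector where necessary. □

**Corollary 1.4 (Sum).** *Let $Q_1,\dots,Q_r$ be polymatroid intersections on $S$. If $y\in Q_1+\dots+Q_r$ is an integer vector, then $y^-=z_1+\dots+z_r$ with integer vectors $z_l\in Q_l$.*

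**Proof.** The direct sum of $Q_1,\dots,Q_r$ is a polymatroid intersection on $S\times\{1,\dots,r\}$. Apply Corollary 1.3 with the classes $\{e\}\times\{1,\dots,r\}$. □

### 2. Multiples of polymatroids

Scattered sets are also small when the values of an intermediate function have a large common divisor.

**Theorem 2.1.** *Let $P$ be a polymatroid intersection, $b$ a polymatroid function, and $t\ge2$ an integer. If $P\cap B(tb)$ is non-empty, then $P\cap B((t-1)b)$ contains an integer vector.*

**Proof.** Let $P=P(b')\cap P(b'')$ and $x\in P\cap B(tb)$. Apply Theorem II.1.1 to $b',tb,b''$, and take any vector $z$ of the combination. Since $x(S)=tb(S)$, we have $z\in B(tb)$. There is a $(tb,z)$-scattered set $W$ with $z-\chi_W\in P$.

Let $\emptyset=T_0\subset\dots\subset T_r$ be a chain showing that $W$ is scattered. As $S$ is tight, we may suppose that $T_r=S$. On the layer $L_i=T_i-T_{i-1}$ define the polymatroid function
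$$b^i(X)=b(T_{i-1}\cup X)-b(T_{i-1}).$$
The restriction of $z$ to $L_i$ belongs to $B(tb^i)$. By the Sum Theorem it is a sum of $t$ integer vectors of $B(b^i)$. Discard one of them. If $L_i$ contains an element of $W$, discard a vector that is positive there; this is possible since $z\ge\chi_W$.

The remaining vectors of all layers combine into an integer vector $z'$ with $0\le z'\le z-\chi_W$. Hence $z'\in P$. By submodularity, for every $X\subseteq S$,
$$z'(X)\le(t-1)\sum_i b^i(X\cap L_i)\le(t-1)\sum_i\bigl(b(X\cap T_i)-b(X\cap T_{i-1})\bigr)=(t-1)b(X),$$
with equality for $X=S$. □

**Theorem 2.2.** *Let $P$ be a polymatroid intersection, $c_1,\dots,c_r$ polymatroid functions, and $t_1,\dots,t_r$ positive integers. For every $x$ in $R=P\cap P(t_1c_1)\cap\dots\cap P(t_rc_r)$ there is an integer vector $z\in R$ with*
$$z(S)\ge x(S)\prod_{l=1}^r\Bigl(1-\frac1{t_l}\Bigr).$$

**Proof.** Apply Theorem II.1.1 with $m=r+2$, placing the two functions that define $P$ first and last. Choose a sequence (1.1) with $z_1(S)\ge x(S)$. Let $j=l+1$ and $z_j-z_{j+1}=\chi_W$. Consider a chain showing that $W$ is $(t_lc_l,z_j)$-scattered. On each layer that meets $W$, the sum of $z_j$ is a positive multiple of $t_l$. Hence $|W|\le z_j(S)/t_l$. So $z=z_m$ is as required. □

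### 3. Submodular flows

Let $G=(V,E)$ be a digraph. For $x\in\mathbb R^E$ and $A\subseteq V$, let $\lambda_x(A)$ be the sum of $x$ on the edges entering $A$ minus its sum on the edges leaving $A$. For $W\subseteq E$, let $\rho_W(A)$ be the number of edges of $W$ entering $A$. Let $f\le g$ be integer bounds, possibly infinite, and let $b$ be a submodular function on $V$ with $b(V)=0$. Put
$$Q(f,g;b)=\{x\in\mathbb R^E: f\le x\le g,\ \lambda_x(A)\le b(A)\text{ for all }A\subseteq V\}.$$
Every non-empty submodular flow polyhedron with integer data has this form (Frank and Tardos (1988), Proposition V.2.3).

**Theorem 3.1.** *Let $E_1,\dots,E_k$ be disjoint classes of edges, and let $x\in Q(f,g;b)$ have integer class sums. Then $x$ is a convex combination of integer vectors with the same class sums, each of which belongs to $Q(f,g;b+\rho_W)$ for some partial transversal $W$.*

**Proof.** Let $S$ contain two elements $e'$, $e''$ for each edge $e$. We regard $e'$ as located at the head of $e$ and $e''$ at its tail. Define $\hat x(e')=x(e)$ and $\hat x(e'')=-x(e)$. Let $N(A)$ be the set of elements located in $A$, so that $\hat x(N(A))=\lambda_x(A)$.

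Put $b_1(X)=0$ if $X$ is a union of pairs $\{e',e''\}$, and $b_1(X)=\infty$ otherwise. Put
$$b_2(X)=\min\{b(A):N(A)=X\},$$
where the empty minimum is $\infty$. We have $\hat x\in S(b_1)\cap S(b_2)$, and in particular $b_2(\emptyset)=0$. The function $b_1$ is clearly submodular, and so is $b_2$, because $N$ preserves unions and intersections.

Apply Proposition 1.1 with the classes $\{e':e\in E_i\}$. Let $\hat z$ be a vector of the combination, and define $z(e)=\hat z(e')$. The inequality $\hat z(e')+\hat z(e'')\le0$ must be an equality, since it is one for $\hat x$. Also $\lfloor x\rfloor\le z\le\lceil x\rceil$, so $f\le z\le g$. Let $W$ be the set of edges corresponding to the partial transversal of $\hat z$. Property (ii), applied to $N(A)$, reads $\lambda_z(A)-\rho_W(A)\le b(A)$. □

Thus the cut inequalities hold for $z$ if one unit is allowed to leak from at most one edge of each class.

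### 4. Applications

In this section $M_1$ and $M_2$ are matroids on $S$, and $S$ can be partitioned into $q$ independent sets in each of them. The vector with all components $1/q$ then belongs to both matroid polyhedra.

*Fair representation*

**Corollary 4.1.** *For every partition $\{S_1,\dots,S_k\}$ of $S$ there is a common independent set $Z$ of $M_1$ and $M_2$ with*
$$|Z\cap S_i|\ge\lfloor|S_i|/q\rfloor-1\qquad(1\le i\le k).$$

**Proof.** Apply Theorem 1.2 to the constant vector $1/q$. □

In particular, however the edges of a bipartite multigraph of maximum degree $q$ are partitioned into classes $E_i$, some matching has at least $\lfloor|E_i|/q\rfloor-1$ edges in every class. In $K_{q,q}$ this matching extends to a perfect one. Even there the loss cannot in general be confined to a single class, by the counterexample of Pokrovskiy and Sudakov (2019) to Stein's conjecture.

*Multiple colourings*

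**Corollary 4.2.** *Let $t$ be a positive integer, and give every element of $S$ a list of $(t+1)q$ colours. One can choose $t$ colours from each list so that the elements receiving any one colour form a common independent set of $M_1$ and $M_2$.*

**Proof.** For each colour take the intersection of the two matroid polyhedra, with zero components on the elements whose lists lack that colour. The sum of these polytopes contains the constant vector $t+1$. Apply Corollary 1.4. □

For $t=1$ and identical lists this is the theorem of Aharoni and Berger (2006) that $2q$ common independent sets cover $S$. Repeating such a cover $t$ times uses $2tq$ sets. Corollary 4.2 uses only $(t+1)q$.

### 5. Examples

First we show that the bounds in (A), (B) and (C) cannot be improved. The example is a familiar one from the theory of rainbow matchings.

**Example 5.1.** Take $k$ disjoint circuits of length four. The matching polytope of this graph is a polymatroid intersection. For $1\le i\le k$ let $S_i$ be a perfect matching of the $i$th circuit, and let $S_{k+1}$ consist of all the other edges. Give $x$ the value $1/(k+1)$ on $S_{k+1}$ and $k/(k+1)$ elsewhere. Then $x$ is in the polytope, and all its class sums equal $2-2/(k+1)$. No matching meets all classes, because an edge of $S_{k+1}$ is adjacent to both edges of some $S_i$.

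For $k=1$ the class sums are 1, so the loss in (A) is needed. The same holds for (B). Write $S_1=\{e_1,f_1\}$ and $S_2=\{e_2,f_2\}$, and add to the polytope the polymatroid $\{u\ge0:u(S_1)\le1,\ u(S_2)\le1\}$. The all-one vector lies in the sum, but an integer decomposition of it would give a matching meeting both classes.

Now add $t-2$ isolated edges of value 1 to each class, where $t\ge2$. The class sums become $t-2/(k+1)$, yet no matching has $t-1$ edges in every class. So the integer part in (A) cannot be omitted, and in the hypothesis of (C) the factor $t$ cannot be replaced by a smaller real number.

If instead each edge of $S_1,\dots,S_k$ in the original graph is replaced by $k$ parallel edges, we get $q=k+1$ and classes of size $2k$. For $k\ge2$ this shows that the integer part is needed in Corollary 4.1 as well.

We end with the question of linear descriptions. The construction is elementary; a related and deeper universality theorem, for three-way transportation polytopes, is due to De Loera and Onn (2006).

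**Proposition 5.2.** *For every non-empty integral polytope $R\subseteq\mathbb R^k$ there are integral submodular flow polyhedra $Q,Q_0\subseteq\mathbb R^E$, defined by two digraphs with edge set $E$, and a partition of $E$ into $k$ classes, such that*
$$\varphi(Q)=R,\qquad Q+Q_0=\varphi^{-1}(R).$$

**Proof.** Join two nodes $s$ and $s'$ by internally disjoint paths, one for each vertex $v$ of $R$. For every $i$, the path of $v$ has $1+\max(v_i,0)$ forward edges and $1+\max(-v_i,0)$ backward edges of class $i$. Forward edges have bounds $[0,1]$ and backward edges have bounds $[-1,0]$. Let $Q$ be defined by these bounds and the modular function $b(A)=\chi_A(s')-\chi_A(s)$.

A point of $Q$ is a unit flow from $s$ to $s'$. It has a value $\alpha_v\ge0$ on the forward edges of the path of $v$ and the value $-\alpha_v$ on its backward edges, where $\sum_v\alpha_v=1$. Its image is $\sum_v\alpha_vv$. Hence $\varphi(Q)=R$.

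Let $Q_0$ be the set of circulations of a digraph in which each class forms a separate bundle of parallel edges. Then $Q_0$ is the kernel of $\varphi$, and the second equality follows. □

Thus every facet inequality of every integral polytope occurs for a homomorphic image and, with its coefficients repeated, for a sum.

**Remark.** Take for $R$ the segment between $(2N,0)$ and $(0,2N)$. Then $Q$ has only two integer points, and their images are far from $(N,N)\in\varphi(Q)$. So Corollary 1.3 fails for general submodular flow polyhedra with any constant loss, and a relaxation such as the one in Theorem 3.1 is necessary.

**Remark.** Proposition II.2.1 rests on Kakutani's theorem. We do not know whether the vectors of Theorem 1.2 can be found in polynomial time.
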